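# The symmetric sequential sampling problem solved by maximizing a sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hordijk and Van Hee found the value function, the optimal stopping boundary and the minimax rule for sequentially testing a success probability $\theta$ against $1-\theta$. We give a short proof of their results. Absorbing the sampling cost into the reward produces a sequence whose first maximum is the boundary. Optimality, from every initial state, then follows because an average cannot exceed a maximum.

## 1. Introduction

A coin has success probability either $\theta$ (hypothesis $H_0$) or $1-\theta$ (hypothesis $H_1$). It may be tossed repeatedly at a price $c>0$ per toss, after which one hypothesis has to be named. Naming the true one earns $r$ and naming the false one costs $\ell$, where $r\ge\ell\ge0$.

Hordijk and Van Hee [4] solved the associated stopping problem explicitly (their theorem 1) and deduced a minimax rule (their theorem 2). We prove both theorems from first principles, and correct the tie-breaking in one case of the second. The proof is a discrete variant of a method of Lerche and his co-authors [2], [5], [9].

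Sections 2 and 3 set up the problem, and sections 5.1 and 5.3 contain the proofs. Sections 4 and 5.2 give closed formulas, on which the proofs do not depend.

## 2. The decision problem

As in [4] we set aside the trivial values $\theta=0,\frac12,1$ and label the hypotheses so that
$$\alpha:=\frac{\theta}{1-\theta}\in(0,1).$$

A *decision rule* $(\tau,\delta)$ consists of a stopping time $\tau$ and a choice $\delta$ of a hypothesis, based on the first $\tau$ tosses. Independent randomization is allowed. Its *risk* $R_i(\tau,\delta)$ is the expectation under $H_i$ of $c\tau$ minus the final payment, which is $r$ or $-\ell$. The risk is $+\infty$ if $\tau=\infty$ with positive probability. When $H_0$ has prior probability $\pi$, we write
$$\rho(\pi;\tau,\delta)=\pi R_0(\tau,\delta)+(1-\pi)R_1(\tau,\delta).$$
A rule is *minimax* if it minimizes $\max(R_0,R_1)$. A prior is *least favourable* if it maximizes the Bayes risk $\inf_{(\tau,\delta)}\rho(\pi;\tau,\delta)$.

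## 3. The stopping problem

Take $\pi=\frac12$, and let $Z_n$ be the number of successes minus the number of failures in $n$ tosses. The likelihood ratio of $H_0$ to $H_1$ is $\alpha^{Z_n}$. Hence the posterior probability of $H_0$ is $y(Z_n)$, where
$$y(z)=\frac{\alpha^z}{1+\alpha^z}=1-y(-z).$$
It follows that $(Z_n)$ is a Markov chain, which moves from $z$ to $z+1$ and $z-1$ with probabilities
$$p_z=\theta y(z)+(1-\theta)(1-y(z))=\frac{1+\alpha^{z+1}}{(1+\alpha)(1+\alpha^z)},\qquad q_z=1-p_z=p_{-z}. \tag{1}$$
Put $Pu(z)=p_zu(z+1)+q_zu(z-1)$. The operator $P$ maps even functions to even functions.

On stopping in state $z$ it is best to name the more probable hypothesis. Let $\delta^*$ name $H_1$ if $z>0$, name $H_0$ if $z<0$, and use a fair coin if $z=0$. Its expected payment is the bounded even function
$$s(z)=r-(r+\ell)\,y(|z|).$$
Bayes' formula gives
$$p_z\,y(z+1)=\theta y(z),\qquad q_z\,y(z-1)=(1-\theta)y(z), \tag{2}$$
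so $Py=y$. Since $s$ is affine in $y$ on each of the half-lines $z\ge0$ and $z\le0$,
$$Ps(z)=s(z)\qquad(z\ne0). \tag{3}$$

The *stopping problem* is to determine, for every initial state $z$,
$$v(z)=\sup_\tau E_z[s(Z_\tau)-c\tau],$$
where $\tau$ ranges over the almost surely finite stopping times. Conditioning on the observations shows that for such $\tau$
$$\rho(\tfrac12;\tau,\delta)\ \ge\ \rho(\tfrac12;\tau,\delta^*)=-E_0[s(Z_\tau)-c\tau]\ \ge\ -v(0). \tag{4}$$

The solution in [4] is expressed through the numbers
$$b_0=1,\qquad p_nb_n=1+q_nb_{n-1}\quad(n\ge1), \tag{5}$$
and the functions
$$f^n(z)=\begin{cases}s(z)&\text{if }|z|\ge n,\\ s(n)-c\,(b_{|z|}+\dots+b_{n-1})&\text{if }|z|<n.\end{cases} \tag{6}$$
We write $\tau_n$ for the first time $j\ge0$ with $|Z_j|\ge n$. In particular $f^0=s$ and $\tau_0=0$.

## 4. Computing the optimal stopping time

Put
$$K=\frac{(r+\ell)(1-2\theta)}{c},\qquad S_n=\sum_{j=-n}^{n}(1+\alpha^j).$$
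The optimal rule and its return are obtained as follows.

1) Find the least $k\ge0$ with $S_k\ge K$.

2) Sample until time $\tau_k$ and decide by $\delta^*$.

3) The expected return is
$$v(0)=\frac{r-\ell}{2}+\Big(\frac{r+\ell}{2}-\frac{ck}{1-2\theta}\Big)\frac{1-\alpha^k}{1+\alpha^k}. \tag{7}$$

Several routes to this rule are known. The proof in [4] starts from the general theory of optimal stopping, finds the shape of the stopping set by successive approximations, and reaches theorem 1 after six lemmas. Its second theorem uses convexity in the prior and the minimax theorem.

Pabbaraju, Valiant and Verma [6] give an elementary proof for the initial state $0$. They turn an arbitrary rule into a threshold rule in five steps, using a truncation and repeated local changes that are evaluated by the gambler's ruin formulas. The condition $S_k\ge K$ is their inequality (9) in other notation.

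The Wald–Wolfowitz theorem [8] compares a threshold rule with the rules whose error probabilities are no larger. When there is no overshoot it follows quickly from Wald's lower bound on the expected sample size (see [1], propositions A.13 and A.14). That comparison does not by itself give $v$ or the best rule for a prescribed $c$.

The proof in section 5.1 uses none of these tools. It rests on relations (3) and (5) and one telescoping sum.

*Numerical examples*

For $r=100$, $\ell=5$, $c=1$ we obtain the following values. They agree with the corresponding rows in [4], where the returns are cut off after two decimals.

| $\alpha$ | $S_{k-1}$ | $K$ | $S_k$ | $k$ | $v(0)$ |
|---|---|---|---|---|---|
| 1/8 | 78.14 | 81.67 | 592.14 | 3 | 95.953 |
| 1/4 | 26.31 | 63 | 92.33 | 3 | 93.538 |
| 1/2 | 22.88 | 35 | 40.94 | 4 | 83.235 |
| 3/4 | 10.42 | 15 | 15.22 | 3 | 60.308 |

## 5. Appendix

Section 5.1 solves the stopping problem, section 5.2 derives the formulas of section 4, and section 5.3 treats the minimax property.

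### 5.1. The value function

We absorb the sampling cost into the reward and maximize the result pointwise. This idea is the "generalized parking" method of [5] and [9], described in the opening section of [2]. Two observations make it short here. The function that absorbs the cost is already supplied by (5), so it need not be calculated. Also, levelling the new reward between its two peaks handles all initial states at once.

Define the even functions
$$h(z)=b_0+\dots+b_{|z|-1},\qquad g(z)=s(z)-c\,h(z),$$
with $h(0)=0$. Recursion (5) says exactly that
$$Ph=h+1\quad\text{on }\mathbb Z. \tag{8}$$
Indeed, $Ph-h$ equals $b_0$ at $0$ and $p_nb_n-q_nb_{n-1}$ at $\pm n$. Together with (3) this gives
$$Pg(z)=g(z)-c\qquad(z\neq0). \tag{9}$$
For $n\ge0$ put
$$d_n=\frac{g(n+1)-g(n)}{c}=\frac{s(n+1)-s(n)}{c}-b_n .$$

**Lemma 1.** *There is a least $k\ge0$ with $d_k\le0$. We have $g(z)\le g(k)$ for all $z$, strictly if $|z|<k$. An integer $n\ge1$ satisfies $0<d_{n-1}\le1/q_n$ if and only if $n=k$.*

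**Proof.** Since $s$ is bounded and every $b_n\ge1$, we have $g(n)\to-\infty$, so $k$ exists. For $n\ge1$, equation (9) reads
$$p_nd_n=q_nd_{n-1}-1. \tag{10}$$
Thus $d_n\le0$ if and only if $d_{n-1}\le1/q_n$. In particular $d_{n-1}\le0$ implies $d_n\le0$. So $d_n>0$ for $n<k$ and $d_n\le0$ for $n\ge k$, which proves the assertion on $g$. The last condition of the lemma says $d_{n-1}>0\ge d_n$, that is, $n=k$. □

**Theorem 1** (Hordijk and Van Hee). *We have $v=f^k$, the stopping set $\{z: v(z)=s(z)\}$ is $\{z:|z|\ge k\}$, and $\tau_k$ is optimal from every initial state. Moreover:*

1) *If $\alpha\ge\dfrac{r+\ell-2c}{r+\ell+2c}$, then $k=0$. Thus $v=s$ and it is optimal to stop at once.*

2) *In the opposite case $k\ge1$, and $k$ is the only integer $n\ge1$ such that*
$$\frac{s(n)-s(n-1)}{c}-\frac1{q_n}\ \le\ b_{n-1}\ <\ \frac{s(n)-s(n-1)}{c}. \tag{11}$$

**Proof.** Level $g$ between $-k$ and $k$ by setting
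$$G(z)=g(\max\{|z|,k\}).$$
By (6), the bounded function $f=f^k$ equals $G+ch$. Hence $f-s=G-g$, which is positive for $|z|<k$ and zero elsewhere.

We claim that $PG\le G$, with equality for $|z|<k$.

- If $|z|<k$, then $G$ is constant on $\{z-1,z,z+1\}$.
- If $|z|=k$, then $G(z)$ is the maximum of $G$, and $PG(z)$ is an average of values of $G$.
- If $|z|>k$, then $G=g$ on $\{z-1,z,z+1\}$, and (9) applies.

We finish with the usual supermartingale argument (cf. [7]). By (8), $Pf-f-c=PG-G$. For any stopping time $\tau$ the event $\{\tau>j\}$ is known at time $j$, so summing expected increments gives
$$E_z\big[f(Z_{\tau\wedge N})-c(\tau\wedge N)\big]=f(z)+E_z\sum_{0\le j<\tau\wedge N}(PG-G)(Z_j)\ \le\ f(z).$$
Equality holds for $\tau=\tau_k$. As $f$ is bounded, this shows that $E_z\tau_k<\infty$. For almost surely finite $\tau$ let $N\to\infty$, using bounded and monotone convergence. We obtain
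$$E_z[s(Z_\tau)-c\tau]\ \le\ E_z[f(Z_\tau)-c\tau]\ \le\ f(z),$$
with equality throughout for $\tau=\tau_k$. This proves the first sentence of the theorem.

Finally, $k=0$ if and only if
$$d_0=\frac{(r+\ell)(1-\alpha)}{2c(1+\alpha)}-1\le0,$$
which is the condition in 1). Condition (11) is $0<d_{n-1}\le1/q_n$, so 2) follows from lemma 1. □

### 5.2. Derivation of the closed formulas

**Lemma 2.** *For $n\ge0$ the number $d_n$ has the sign of $K-S_n$. Furthermore*
$$h(z)=\frac{z\,(1-2y(z))}{1-2\theta}. \tag{12}$$

**Proof.** Let $u_n=2+\alpha^n+\alpha^{-n}$ and $w_n=\alpha^{-n}(1+\alpha^n)(1+\alpha^{n+1})/(1+\alpha)$. By (1), $u_np_n=w_n$ and $u_nq_n=w_{n-1}$. Multiplying (10) by $u_n$ therefore gives
$$w_nd_n=w_{n-1}d_{n-1}-u_n .$$
Since $w_0d_0=K-2=K-S_0$ and $u_n=S_n-S_{n-1}$, we find $w_nd_n=K-S_n$.

Put $\mu=1-2\theta$. By (1) and (2), the operator $P-I$ sends the function $z$ to $\mu(1-2y(z))$ and the function $zy(z)$ to $-\mu y(z)$. So the right side of (12) satisfies (8). It is even, so its increments obey (5). It also vanishes at $0$, and hence equals $h$. □

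The first assertion justifies step 1) of section 4. Substituting (12) in $v(0)=g(k)=s(k)-ch(k)$ gives (7).

**Corollary.** *If $k\ge1$, then $k<(K+2)/4$, and in particular $k<(r+\ell)/(2c)$.*

**Proof.** Every $u_n\ge4$, so $K>S_{k-1}\ge4k-2\ge2k$. □

### 5.3. The minimax property

We use the standard argument that a Bayes rule with constant risk is minimax (see [3]).

**Theorem 2** (Hordijk and Van Hee). *The rule $(\tau_k,\delta^*)$ is minimax, with risk $-v(0)$ under both hypotheses, and $\pi=\frac12$ is a least favourable prior.*

**Proof.** Interchanging successes and failures interchanges the two hypotheses and the two decisions of $\delta^*$, and leaves $\tau_k$ unchanged. So the two risks of $(\tau_k,\delta^*)$ are equal. By (4) and theorem 1 their average is $-v(0)$, so both equal $-v(0)$.

By (4), every rule has $\max(R_0,R_1)\ge\frac12(R_0+R_1)\ge-v(0)$. Thus $(\tau_k,\delta^*)$ is minimax. For every $\pi$ the Bayes risk is at most $\rho(\pi;\tau_k,\delta^*)=-v(0)$, and by (4) equality holds at $\pi=\frac12$. □

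**Remark.** The rule in [4] names $H_0$ on stopping in state $0$. For $k\ge1$ this never happens, and the rule is the one above. For $k=0$ the fair coin cannot in general be omitted. For example, if $r=\ell=c=1$ and $\theta=\frac14$, then $k=0$. Naming $H_0$ at once has maximum risk $1$, whereas following a single toss has risk $\frac12$ and the fair coin has risk $0$.
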